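\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bfI}{\boldsymbol I}
\newcommand{\bfJ}{\boldsymbol J}
\newcommand{\bfM}{\boldsymbol M}
\newcommand{\bfS}{\boldsymbol S}
\newcommand{\bfU}{\boldsymbol U}
\newcommand{\bfV}{\boldsymbol V}
\newcommand{\bfZ}{\boldsymbol Z}
\newcommand{\bfu}{\boldsymbol u}
\newcommand{\bfPsi}{\boldsymbol\Psi}
\newcommand{\bfTheta}{\boldsymbol\Theta}
\newcommand{\hbS}{{\hat{\boldsymbol S}}}
\newcommand{\hrhoLW}{{\hat\rho}_{\rm LW}}
\newcommand{\hrhoRB}{{\hat\rho}_{\rm RB}}
\newcommand{\eye}{{\rm i}}
\newcommand{\EqualDist}{\stackrel{\rm d}{=}}
\newcommand{\EqualDef}{\stackrel{\rm def}{=}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Derivation of Rao-Blackwell Shrinkage for Spectral Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
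\maketitle

\begin{abstract}
Conditioning the Ledoit-Wolf estimator of a spectral matrix on the multitaper estimate gives a Rao-Blackwell estimator, whose shrinkage parameter was found in closed form by Walden and Schneider-Luftman. Their proof uses the singular value decomposition of the data matrix, its Jacobian, and moments of Haar unitary matrices. We give a short proof which uses none of these. All unit-norm combinations of the tapered Fourier transforms have the same conditional fourth moment, and a four-term polarization identity determines its value. One calculation covers singular and non-singular estimates, and Gaussianity enters only through a symmetry of the data. The formula for real-valued covariance matrices follows in the same way.
\end{abstract}

\begin{IEEEkeywords}
Polarization, Rao-Blackwell estimators, shrinkage, spectral matrix, unitary invariance.
\end{IEEEkeywords}

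\section{Introduction}

The multitaper estimator $\hbS$ of the $p\times p$ spectral matrix $\bfS$ of a stationary time series is an average of $K$ rank-one matrices. Since frequency resolution limits $K,$ the estimator is often ill-conditioned or singular, and a common remedy is to shrink it towards a multiple of the identity. This paper concerns the formula for the amount of shrinkage. We review its existing derivations first, and then describe ours.

For real-valued covariance matrices, Ledoit and Wolf (LW) \cite{LW04} gave a data-driven shrinkage parameter; a version for smoothed periodograms was developed in \cite{BvS09}. For Gaussian data, Chen {\it et al.} \cite{Chen10} improved the LW estimator by conditioning on the sample covariance matrix. They evaluated the resulting Rao-Blackwell (RB) parameter using singular Wishart distributions and Haar measure.

The complex-valued case was settled by Walden and Schneider-Luftman \cite[Theorem~3]{WSL15}, along similar lines. They take the singular value decomposition (SVD) of the data matrix and use its Jacobian to show that the right singular vectors are independent of the other factors, treating $K\leq p$ and $K>p$ separately. They then show that these vectors form a Haar unitary matrix and insert its fourth moments from \cite{HP00}. We know of no published derivation which avoids this route.

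Low-order Haar moments can themselves be found by rotating two coordinates and comparing expectations. This is a standard device, see \cite{HP00} and \cite[Lemma~2]{Chen10}, and it is developed systematically in \cite{AL03}. We borrow it, but apply it directly to two columns of the data matrix, conditionally on $\hbS.$ It yields just one relation, for the sum of two mixed moments. That sum is precisely what occurs in $\tr^2\{\hbS\}+\tr\{\hbS^2\},$ so nothing has to be diagonalized.

With the notation of Section~\ref{sec:backg}, we obtain the following.
\begin{enumerate}
\item
Section~\ref{sec:RB} proves \cite[Theorem~3]{WSL15} in full. The argument consists of the few lines given there and two short lemmas, proved from first principles in Appendices~\ref{app:inv} and~\ref{app:moment}.
\item
Section~\ref{sec:real} recovers the real-valued formula of \cite{Chen10} from the same calculation, and shows why the two differ.
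\item
Although no longer needed, the result on singular vectors, \cite[Theorem~4]{WSL15}, is given a Jacobian-free proof in Appendix~\ref{app:svd}.
\end{enumerate}

\section{Spectral Matrix Estimation and Shrinkage}\label{sec:backg}

\subsection{Multitaper Estimator}
Fix a frequency, which we suppress, and let $p\geq2$ and $K\geq1.$ Let $\bfJ_0,\ldots,\bfJ_{K-1}\in{\mathbb C}^p$ be the Fourier transforms of the series under $K$ orthonormal tapers, and put $\bfJ=[\bfJ_0,\ldots,\bfJ_{K-1}].$ We write $^H$ for conjugate transpose, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

As in \cite{WSL15}, the $\bfJ_k$ are assumed independent and circular complex Gaussian, with mean zero and covariance matrix $\bfS\neq{\bf0}.$ Equivalently, with $\EqualDist$ denoting equality in distribution,
\begin{equation}\label{eq:model}
\bfJ\EqualDist\bfS^{1/2}\bfZ,
\end{equation}
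where $\bfZ\in{\mathbb C}^{p\times K}$ has density $\pi^{-pK}\exp(-\|\bfZ\|_{\rm F}^2).$ With $\hbS_k=\bfJ_k\bfJ_k^H,$ the multitaper estimator is
\begin{equation}\label{eq:Shat}
\hbS=\frac1K\sum_{k=0}^{K-1}\hbS_k=\frac1K\bfJ\bfJ^H.
\end{equation}

\subsection{Ledoit-Wolf Estimator}
Let $\hat\mu_0=\tr\{\hbS\}/p$ and
\[
\hat\delta^2=\|\hbS-\hat\mu_0\bfI_p\|_{\rm F}^2=\tr\{\hbS^2\}-\tr^2\{\hbS\}/p.
\]
The LW estimator is $(1-\hrhoLW)\hbS+\hrhoLW\hat\mu_0\bfI_p,$ where
\begin{equation}\label{eq:LW}
\hrhoLW=\frac{1}{K^2\hat\delta^2}\sum_{k=0}^{K-1}\|\hbS_k-\hbS\|_{\rm F}^2.
\end{equation}

\begin{remark}
This ratio is defined with probability one, since $\hat\delta^2$ is a polynomial in the real and imaginary parts of $\bfZ$ which is non-zero whenever $\bfS^{1/2}\bfZ$ has rank one. (For $p=1$ it vanishes identically and there is nothing to shrink.)
\end{remark}

\section{Rao-Blackwell Estimation}\label{sec:RB}

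The RB estimator is the conditional expectation of the LW estimator given $\hbS.$ As $\hat\mu_0$ is a function of $\hbS,$ it equals $(1-\hrhoRB)\hbS+\hrhoRB\hat\mu_0\bfI_p,$ where
\[
\hrhoRB\EqualDef E\{\hrhoLW\mid\hbS\}.
\]
From now on ``conditional mean'' always refers to conditioning on $\hbS,$ and identities between conditional means hold with probability one.

\begin{theorem}[{\cite[Theorem~3]{WSL15}}]\label{thm:RB}
If (\ref{eq:model}) holds then, for all $p\geq2$ and $K\geq1,$
\begin{equation}\label{eq:RB}
\hrhoRB=\frac{\tr^2\{\hbS\}-\tr\{\hbS^2\}/K}
{(K+1)\big[\tr\{\hbS^2\}-\tr^2\{\hbS\}/p\big]}.
\end{equation}
\end{theorem}

\begin{proof}
The $\hbS_k$ have average $\hbS,$ and $\|\hbS_k\|_{\rm F}=\|\bfJ_k\|^2,$ so
\begin{equation}\label{eq:ss}
\sum_{k=0}^{K-1}\|\hbS_k-\hbS\|_{\rm F}^2=\sum_{k=0}^{K-1}\|\bfJ_k\|^4-K\tr\{\hbS^2\}.
\end{equation}
By Lemmas~\ref{lem:inv} and~\ref{lem:moment} (Appendices~\ref{app:inv} and~\ref{app:moment}), every $\|\bfJ_k\|^4$ has conditional mean
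\[
m=\frac{K}{K+1}\big[\tr^2\{\hbS\}+\tr\{\hbS^2\}\big].
\]
The conditional mean of (\ref{eq:ss}) is therefore
\[
K\big[m-\tr\{\hbS^2\}\big]=\frac{K^2}{K+1}\big[\tr^2\{\hbS\}-\tr\{\hbS^2\}/K\big].
\]
Dividing by $K^2\hat\delta^2,$ a function of $\hbS,$ gives (\ref{eq:RB}).
\end{proof}

\begin{remark}
The proof applies to any $\bfJ$ with finite fourth moments and $\hat\delta^2>0$ almost surely, provided $\bfJ\bfTheta\EqualDist\bfJ$ for every fixed unitary $\bfTheta.$ The columns need be neither independent nor Gaussian. For example, all the transforms in (\ref{eq:model}) may be multiplied by a common, independent, positive random gain with finite fourth moment.
\end{remark}

\section{Rao-Blackwell Estimation for Real-Valued Covariance Matrices}\label{sec:real}

Suppose instead that the $\bfJ_k$ are independent real Gaussian vectors with mean zero and covariance matrix $\bfS\neq{\bf0}.$ Lemma~\ref{lem:inv} then holds for real unit vectors, with orthogonal matrices in place of unitary ones. In the proof of Lemma~\ref{lem:moment} we now take
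\[
q_{kl}=\|\bfJ_k\|^2\|\bfJ_l\|^2+2(\bfJ_k^T\bfJ_l)^2,
\]
and replace (\ref{eq:polar}) by
\[
\sum_{\omega=\pm1}\|\bfJ_k+\omega\bfJ_l\|^4=2\|\bfJ_k\|^4+2\|\bfJ_l\|^4+4q_{kl}.
\]
With $m=E\{\|\bfJ_0\|^4\mid\hbS\},$ this gives $8m=4m+4E\{q_{kl}\mid\hbS\}$ for $k\neq l.$ So $q_{kl}$ has conditional mean $m,$ while $q_{kk}=3\|\bfJ_k\|^4$ has conditional mean $3m.$ Summing over $k$ and $l,$
\[
K^2\big[\tr^2\{\hbS\}+2\tr\{\hbS^2\}\big]=K(K+2)m.
\]
Then (\ref{eq:LW}) and (\ref{eq:ss}) give
\[
\hrhoRB=\frac{\tr^2\{\hbS\}+(1-2/K)\tr\{\hbS^2\}}
{(K+2)\big[\tr\{\hbS^2\}-\tr^2\{\hbS\}/p\big]},
\]
which is the formula of \cite[Theorem~2]{Chen10}. The real and complex formulas thus differ only because polarization gives the squared inner product weight two in one case and weight one in the other.

\section{Concluding Discussion}

The RB shrinkage parameter is determined by a count. The statistic $K^2[\tr^2\{\hbS\}+\tr\{\hbS^2\}]$ is a sum of $K$ diagonal terms with conditional mean $2m$ and $K(K-1)$ off-diagonal terms with conditional mean $m,$ and this is the source of the factor $K+1$ in (\ref{eq:RB}). Only finitely many fixed unitary matrices are used and no integral is evaluated. In particular, the proof requires no moment formula for the Gaussian, Wishart, spherical or Haar distributions, and no appeal to completeness of the sufficient statistic.

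\appendices

\section{Right-Unitary Invariance}\label{app:inv}

\begin{lemma}\label{lem:inv}
Assume (\ref{eq:model}) and let $m\EqualDef E\{\|\bfJ_0\|^4\mid\hbS\}.$ For every fixed unit vector $\bfu\in{\mathbb C}^K,$
\[
E\{\|\bfJ\bfu\|^4\mid\hbS\}=m.
\]
In particular, every $\|\bfJ_k\|^4$ has conditional mean $m.$
\end{lemma}

\begin{proof}
Choose a unitary $\bfTheta$ with first column $\bfu.$ The linear map $\bfZ\mapsto\bfZ\bfTheta$ preserves the Frobenius norm, and hence both Lebesgue measure and the density of $\bfZ.$ So $\bfJ\bfTheta\EqualDist\bfJ.$ The matrix $\bfJ\bfTheta$ has first column $\bfJ\bfu,$ and it gives the same $\hbS$ as $\bfJ,$ since $(\bfJ\bfTheta)(\bfJ\bfTheta)^H=\bfJ\bfJ^H.$ Therefore $(\bfJ\bfu,\hbS)\EqualDist(\bfJ_0,\hbS),$ and the two conditional means agree.
\end{proof}

\section{The Conditional Fourth Moment}\label{app:moment}

The next identity is the one reached by random matrix methods in \cite[Lemma~7]{WSL15}.

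\begin{lemma}\label{lem:moment}
With $m$ as in Lemma~\ref{lem:inv},
\[
(K+1)\,m=K\big[\tr^2\{\hbS\}+\tr\{\hbS^2\}\big].
\]
\end{lemma}

\begin{proof}
Put $q_{kl}=\|\bfJ_k\|^2\|\bfJ_l\|^2+|\bfJ_k^H\bfJ_l|^2.$ Since $\tr\{\hbS_k\}=\|\bfJ_k\|^2$ and $\tr\{\hbS_k\hbS_l\}=|\bfJ_k^H\bfJ_l|^2,$ (\ref{eq:Shat}) gives
\begin{equation}\label{eq:sum}
K^2\big[\tr^2\{\hbS\}+\tr\{\hbS^2\}\big]=\sum_{k,l=0}^{K-1}q_{kl}.
\end{equation}
Each diagonal term $q_{kk}=2\|\bfJ_k\|^4$ has conditional mean $2m.$

For $k\neq l,$ write $s=\|\bfJ_k\|^2+\|\bfJ_l\|^2$ and $\bfJ_k^H\bfJ_l=a+\eye b,$ with $a,b$ real. For $\omega=\pm1,\pm\eye,$ the four values of $\|\bfJ_k+\omega\bfJ_l\|^2$ are $s\pm2a$ and $s\mp2b.$ Their squares add up to $4s^2+8(a^2+b^2),$ that is,
\begin{equation}\label{eq:polar}
\sum_{\omega=\pm1,\pm\eye}\!\|\bfJ_k+\omega\bfJ_l\|^4=4\|\bfJ_k\|^4+4\|\bfJ_l\|^4+8q_{kl}.
\end{equation}
Each $\bfJ_k+\omega\bfJ_l$ equals $\sqrt2\,\bfJ\bfu$ for a fixed unit vector $\bfu,$ so by Lemma~\ref{lem:inv} each term on the left has conditional mean $4m.$ Hence $16m=8m+8E\{q_{kl}\mid\hbS\},$ and $q_{kl}$ has conditional mean $m.$

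The left side of (\ref{eq:sum}) is a function of $\hbS,$ so it equals the conditional mean of the right side, namely
\[
2Km+K(K-1)m=K(K+1)m.\qedhere
\]
\end{proof}

\section{The Right Singular Vectors}\label{app:svd}

Nothing in this appendix is used above. In \cite[Theorem~4]{WSL15} it is stated that, in the SVD $\bfJ=\bfU\bfPsi\bfV^H,$ the matrix $\bfV$ is Haar distributed (bi-unitarily invariant) and independent of $(\bfU,\bfPsi).$ An SVD is not unique, so a convention must be specified: if phases were chosen to make the first row of $\bfV$ real, $\bfV$ could not be Haar. We choose the SVD in a uniformly random basis of ${\mathbb C}^K.$ Randomizing over a compact group in this way is a standard technique for invariant distributions, see e.g., \cite{Eaton89}.

Fix any measurable rule which assigns to each $p\times K$ matrix $\bfM$ an SVD $\bfU(\bfM)\bfPsi(\bfM)\bfV(\bfM)^H.$

\begin{theorem}
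Assume (\ref{eq:model}), let $\bfTheta$ be a $K\times K$ Haar unitary matrix independent of $\bfJ,$ and put $\bfM=\bfJ\bfTheta.$ Then
\[
\bfU=\bfU(\bfM),\quad\bfPsi=\bfPsi(\bfM),\quad\bfV=\bfTheta\bfV(\bfM)
\]
form an SVD of $\bfJ$ in which $\bfV$ is Haar distributed and independent of $(\bfU,\bfPsi).$
\end{theorem}

\begin{proof}
We have $\bfU\bfPsi\bfV^H=\bfM\bfTheta^H=\bfJ.$ By the proof of Lemma~\ref{lem:inv}, the distribution of $\bfM$ given $\bfTheta$ is that of $\bfJ,$ so $\bfM$ and $\bfTheta$ are independent. Given $\bfM,$ the matrix $\bfV$ is thus a Haar matrix times a fixed unitary matrix, and so is Haar. Hence $\bfV$ is independent of $\bfM,$ of which $\bfU$ and $\bfPsi$ are functions.
\end{proof}

\begin{remark}
If the rule computes $\bfU(\bfM)$ from $\bfM\bfM^H$ alone, then $\bfU$ and $\bfPsi$ do not depend on $\bfTheta.$ When $\bfJ$ has rank $K,$ neither does $\bfV,$ since it is then determined by $\bfJ,$ $\bfU$ and $\bfPsi.$
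\end{remark}

\end{document}
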